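# Exact information criteria and minimax rates for the phi-divergence risk in sparse categorical data

Claude

*Autonomous unpublished manuscript*

The phi-divergence risk of a model is the expected divergence between an independent replication and the fitted table. Its estimation is studied with no restriction on the number of categories or their probabilities. Under Poisson sampling, an exactly unbiased criterion is given for every divergence and estimation method with finite risk. Under multinomial sampling, its error is uniformly $O(n^{-1/2})$ for nonnegative linear smoothers and a class of divergences that includes the Freeman-Tukey and Jensen-Shannon divergences. The main results concern the saturated model with a bounded divergence. The exponent of the minimax rate for estimating its risk always lies in $[1/4,1/2]$, and every such value occurs. When $\phi$ is analytic at 1, the exponent is determined by the analytic continuation of a power series. For rational $\phi$ it is computed from the complex poles, and it equals $1/2$ if and only if a certain strip contains none. For the total variation it equals $1/4$. In these cases, an exponent below $1/2$ also limits every rule for choosing between a fully specified model and the saturated model.

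Keywords: power divergence; risk; model selection; sparse tables; Good-Toulmin estimator; analytic continuation.

## 1. Introduction

The Akaike information criterion (AIC; Akaike, 1973) estimates how well a fitted model will describe an independent replication of the data. Its penalty is an asymptotic bias correction. Exact corrections are known in normal linear regression (Sugiura, 1978) and, for Poisson counts, under the quadratic and Kullback-Leibler losses (Hudson, 1978; Deledalle, 2017; see also Efron, 2004).

Ogasawara (2017) extended the AIC for categorical data to the $\phi$-divergences (see Pardo, 2006). He treated a fixed number $K$ of categories, a smooth $\phi$ and a correctly specified model. The leading bias was found to be that of the AIC for every $\phi$, and the next term was derived. The explicit form of this term for the saturated model is the basis of his modified criterion. He asked which power divergence (Cressie & Read, 1984) should be used, and left the other $\phi$-divergences for later work.

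The higher-order term involves the sum of the reciprocals of the expected counts, so the expansion does not apply to sparse tables. In this paper, $K$ and the probabilities are unrestricted, and the question is how accurately *any* criterion can estimate the risk from $n$ observations. The answer depends on $\phi$ in a way that no finite number of derivatives at 1 can reveal.

First, an exact counterpart of Sugiura's correction will be given for Poisson sampling. For a class of divergences and all nonnegative linear smoothers, it has error $O(n^{-1/2})$ under multinomial sampling. Among the power divergences, only the Freeman-Tukey divergence allows this uniform accuracy.

Second, the saturated model will be examined for the bounded divergences, which are those for which its risk is always finite. This risk is the expected divergence between two replicate samples, and so is also the baseline for comparing two observed tables. It will be shown that the exponent of the minimax rate lies between $1/4$ and $1/2$, and the exponent will be determined whenever $\phi$ is analytic at 1. In the family of Österreicher and Vajda (2003), for instance, it is $1/2$ up to the Jensen-Shannon divergence. It then decreases continuously, by an explicit formula, to the value $1/4$ of the total variation.

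The closest earlier results concern the number of unseen species (Good & Toulmin, 1956; Orlitsky, Suresh & Wu, 2016). Polyanskiy and Wu (2019) reduced the minimax estimation of separable functionals to a modulus of continuity. They obtained the exponent $\min\{1/2,1/(1+t)\}$ for the number of new species in $tn$ further observations. The unbiased criterion below uses the device of Good and Toulmin. The use of interpolation in a strip, Laguerre polynomials and pairs of product priors follows Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). What is added here is the exponent for a whole class of two-sample functionals, and its evaluation from the complex singularities of $\phi$. Estimating a divergence between populations is a different problem, which requires a restriction on $K$ (Han, Jiao & Weissman, 2016).

## 2. The exact bias of the $\phi$-divergence

Let $\mathbf X=(X_1,\dots,X_K)'$ be the multinomial counts of $n$ observations with probabilities $\boldsymbol\pi$, and let $\mathbf X^*$ be an independent copy. The function $\phi$ is convex and not affine, with $\phi(1)=0$. Write $\phi(0)=\lim_{u\to0}\phi(u)$ and $\phi'(\infty)=\lim_{u\to\infty}\phi(u)/u$. Adding a multiple of $u-1$ does not change the divergence between probability vectors, so we take $\phi\ge0$. Put

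$$\ell(y,m)=m\phi(y/m),\qquad \ell(y,0)=y\phi'(\infty),\qquad \ell(0,0)=0. \tag{2.1}$$

An estimation method assigns nonnegative fitted counts $\mathbf m(\mathbf x)$ to every table $\mathbf x$. Its risk per observation is

$$r_\phi=n^{-1}\mathrm E\sum_{k=1}^K\ell\{X_k^*,m_k(\mathbf X)\}. \tag{2.2}$$

When $\mathbf m=n\hat{\boldsymbol\pi}$ and $\phi''(1)>0$, the risk in Ogasawara (2017, Equation (2.11)) is $R_\phi=2nr_\phi/\phi''(1)$.

Let $\mathbf x^{k,j}$ be $\mathbf x$ with its $k$-th count replaced by $j$. Define

$$S_x[F(y,j)]=\sum_{y+j+l=x}\frac{x!\,(-1)^l}{y!\,j!\,l!}F(y,j),\qquad T(\mathbf x)=\sum_{k=1}^KS_{x_k}\big[\ell\{y,m_k(\mathbf x^{k,j})\}\big], \tag{2.3}$$

where $y,j,l$ are nonnegative integers. This is cross validation within a category, with signed weights. An observation is used for evaluation with weight 1, used for fitting with weight 1, or discarded with weight $-1$.

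**Theorem 1.** *Suppose instead that the $X_k$ and $X_k^*$ are independent Poisson variables with means $\mu_k$, and that $\mathrm E\sum_k\ell\{X_k^*,m_k(\mathbf X)\}$ is finite for all $\boldsymbol\mu\in(0,\infty)^K$. Then $T(\mathbf X)$ is the unique unbiased estimator of this expectation.*

All proofs are collected in the appendix. Theorem 1 needs neither a correct model nor smoothness. On the scale of the AIC, the criterion is $2T/\phi''(1)$.

The signs in (2.3) can produce a large variance, so we return to multinomial sampling and ask when $T$ is accurate. The divergence is called *bounded* if $\phi(0)+\phi'(\infty)<\infty$. Otherwise, sampling zeroes make the risk of the saturated model infinite. For a bounded divergence,

$$h(y,m)=\phi'(\infty)y+\phi(0)m-\ell(y,m) \tag{2.4}$$

is concave, nondecreasing, homogeneous of degree one, and zero on the axes. Two conditions will be used:

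$$h(y,m)=\int_{(0,\infty)}\frac{tym}{y+tm}\,\omega(dt)\quad\text{for a measure }\omega\ge0\text{ with }\int\min(1,t)\,\omega(dt)<\infty, \tag{2.5}$$

$$h(y,m)\le A\sqrt{ym}\quad\text{for a constant }A. \tag{2.6}$$

The power divergence with $-1<\lambda<0$ has $h\propto y^{\lambda+1}m^{-\lambda}$ and satisfies (2.5) with $\omega(dt)\propto t^{\lambda-1}dt$. Both conditions hold for the Freeman-Tukey divergence ($\lambda=-1/2$). They also hold for the Jensen-Shannon divergence, where $\omega(dt)\propto\min(t^{-1},t^{-2})dt$, and for $\ell=(y-m)^2/(y+tm)$ with $t>0$, where $\omega$ is a point mass.

A *linear smoother* is a method $\mathbf m(\mathbf x)=\mathbf H\mathbf x+\mathbf c$ in which $\mathbf H$ and $\mathbf c$ are fixed and nonnegative, the column sums of $\mathbf H$ are at most 1, and $\sum_kc_k\le n$. The saturated model $\mathbf m(\mathbf x)=\mathbf x$ and the fully specified models are examples. So are maximum likelihood in the symmetry and histogram models, shrinkage with a fixed weight, and kernel estimators with a fixed bandwidth (Aitchison & Aitken, 1976).

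**Theorem 2.** *Let the divergence be bounded and satisfy (2.5). For the saturated model,*

$$\mathrm E\{n^{-1}T(\mathbf X)-r_\phi\}^2\le C/n\quad\text{for all }n,\ K\text{ and }\boldsymbol\pi, \tag{2.7}$$

*where $C$ depends only on $\phi$. If (2.6) also holds, then (2.7) holds for every linear smoother.*

**Corollary 1.** *The Freeman-Tukey divergence is the only power divergence whose risk is finite and can be estimated with root mean square error $O(n^{-1/2})$, uniformly over $K$, $\boldsymbol\pi$ and the linear smoothers.*

## 3. The best attainable accuracy for the saturated model

In this section the divergence is bounded, and $r_\phi$ is the risk of the saturated model. Define the minimax error and its exponent by

$$\mathcal E_n=\inf_{\hat r}\ \sup_{K,\boldsymbol\pi}\big[\mathrm E\{\hat r(\mathbf X)-r_\phi\}^2\big]^{1/2},\qquad \alpha(\phi)=\sup\{\alpha:\mathcal E_n=O(n^{-\alpha})\}, \tag{3.1}$$

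where $\hat r$ ranges over all estimators.

Let $U_N$ be the proportion of heads in $N$ tosses of a fair coin. Put $a_0=0$ and

$$\psi(t)=\frac{\ell(t,1-t)+\ell(1-t,t)}2,\qquad a_N=N\,\mathrm E\psi(U_N),\qquad G(s)=\sum_{N\ge0}\frac{a_N}{s^{N+1}}. \tag{3.2}$$

The series converges for $|s|>1$. For $1/4\le\gamma\le1/2$, let $\Omega_\gamma$ be the closed complex disc with diameter $[1-1/(2\gamma),\,1]$, that is,

$$\Omega_\gamma=\{s:\operatorname{Re}(2-2s)^{-1}\ge\gamma\}\cup\{1\}. \tag{3.3}$$

The disc $\Omega_{1/4}$ is the unit disc, and the discs shrink as $\gamma$ grows. Let $\gamma(\phi)$ be the largest $\gamma\in[1/4,1/2]$ such that $G$ continues holomorphically to the exterior of $\Omega_\gamma$.

**Theorem 3.** *For every bounded divergence there are constants $c,C>0$ such that, for large $n$,*

$$c\,n^{-1/2}\le\mathcal E_n\le C\,n^{-1/4}(\ln n)^{1/2}. \tag{3.4}$$

*Moreover, $\alpha(\phi)\le\gamma(\phi)$. If $\psi$ is analytic at $1/2$, in particular if $\phi$ is analytic at 1, then*

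$$\alpha(\phi)=\gamma(\phi). \tag{3.5}$$

The exponent can be read from $\psi$ itself. Call a function on a closed vertical strip *regular* if it is continuous, holomorphic in the interior, of at most polynomial growth, and Hölder continuous at the two real boundary points. Complex powers take their principal values.

**Theorem 4.** *Let the divergence be bounded.*

*(a) Suppose that $\psi$ is the sum of a rational function and a function regular on $0\le\operatorname{Re}t\le1$, as is the case for every rational $\phi$. Let $\mathcal P$ be the set of its poles with $0<\operatorname{Re}t<1$ and $\operatorname{Im}t>0$. If $\mathcal P$ is empty, then $\alpha(\phi)=\gamma(\phi)=1/2$. Otherwise,*

$$\alpha(\phi)=\gamma(\phi)=\min_{t\in\mathcal P}\ \min_{j=1,2,\dots}\operatorname{Re}\frac1{2-e^{2\pi ijt}\,t^{-t}(1-t)^{t-1}}<\frac12. \tag{3.6}$$

*(b) Suppose that the restriction of $\psi$ to $[1/2,1]$ extends to a function regular on $1/2\le\operatorname{Re}t\le1$. Suppose also that $J(y)=\operatorname{Im}\psi(1/2+iy)$ vanishes on $[0,y_0]$ and has no zero on $(y_0,y_1)$, where $0\le y_0<y_1$. Then, with $\theta=\arctan(2y_0)$,*

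$$\alpha(\phi)=\gamma(\phi)=\frac1{2+2e^{-(\pi-\theta)\tan\theta}\cos\theta}. \tag{3.7}$$

A selection rule need not estimate any risk, but it is subject to the same limit. Consider rules that choose between a fully specified model $\boldsymbol\sigma$ and the saturated model. The *regret* is the probability of choosing the model with the larger risk, multiplied by the difference of the two risks. Its worst case is taken over $K$, $\boldsymbol\pi$ and $\boldsymbol\sigma$.

**Corollary 2.** *Let the divergence be bounded. If $\gamma(\phi)<1/2$, no rule has worst-case regret $O(n^{-\gamma})$ with $\gamma>\gamma(\phi)$. Under (2.6), some rule has worst-case regret $O(\mathcal E_n)$.*

## 4. Illustrations

For the saturated model, $T=\sum_kb(X_k)$ with $b(x)=\sum_N\binom xN2^N(-1)^{x-N}a_N$. Table 1 gives the first values. For $\ell=(y-m)^2/(y+m)$ we have $a_N=1$ for $N\ge1$, so $b(x)=1-(-1)^x$. On the scale of the AIC, the penalty $2(K-1)$ is then replaced by four times the number of odd counts. The last row shows the growing oscillation of the unbiased criterion for the total variation.

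Table 1. The exact penalty $b(x)$ of a category with count $x$

| $\ell(y,m)$ | $x=0$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $(y-m)^2/(y+m)$ | 0 | 2 | 0 | 2 | 0 | 2 | 0 |
| $(\sqrt y-\sqrt m)^2$ | 0 | 2 | 0 | 1.029 | 0.169 | 0.879 | 0.225 |
| $\lvert y-m\rvert$ | 0 | 2 | 0 | 6 | −8 | 30 | −72 |

Table 2 lists exponents obtained from Theorem 4. In the Österreicher-Vajda family,

$$\ell\propto(y^\beta+m^\beta)^{1/\beta}-2^{1/\beta-1}(y+m),$$

and the limit $\beta\to1$ gives the Jensen-Shannon divergence. For $0<\beta\le1$, $\psi$ is regular on the whole strip. For $\beta>1$, the function $t[1+\{(1-t)/t\}^\beta]^{1/\beta}$ is regular on the right half of the strip. On the line $\operatorname{Re}t=1/2$ it is real until $\arg t$ reaches $\pi/(2\beta)$, and just beyond that point its argument is $\pi/\beta$. Hence (3.7) holds with $\theta=\pi/(2\beta)$, which gives every value in $(1/4,1/2)$.

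For Matusita's family $\ell=|y^a-m^a|^{1/a}$, $0<a\le1$, the same calculation gives $J(y)$ as a positive multiple of $\sin\{\pi/(2a)\}$ for $y>0$. Part (b) therefore applies with $y_0=0$, unless $1/a$ is an even integer. In that case $\psi$ is regular on the whole strip.

Table 2. Minimax exponents for the risk of the saturated model

| Divergence | $\alpha(\phi)$ |
|---|---|
| Power divergence, $-1<\lambda<0$ | 1/2 |
| Österreicher-Vajda, $0<\beta\le1$ | 1/2 |
| Matusita, $1/a$ an even integer | 1/2 |
| $\phi(u)=(u-1)^2(u+1)/(u^2+u+1)$ | $1/(2+e^{-2\pi/\sqrt3})\approx0.4934$ |
| Österreicher-Vajda, $\beta=2,\ 3,\ 10$ | 0.4686, 0.4198, 0.3095 |
| Matusita, other $a$ (total variation when $a=1$) | 1/4 |

No finite number of derivatives at 1 determines the exponent. Put $\tau=t-1/2$ and take $\ell(t,1-t)=\tau^2+\varepsilon\tau^{2k}/(\tau^2+y_0^2)$ with $y_0>0$, which is convex for small $\varepsilon\ge0$. The derivatives at $\tau=0$ of order less than $2k$ do not depend on $\varepsilon$. By (3.6), however, the exponent is $1/2$ for $\varepsilon=0$, and is close to $1/4$ for $\varepsilon>0$ when $y_0$ is small.

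## 5. Discussion

For a fixed table and a correct model, all smooth divergences share the penalty of the AIC. In sparse tables they differ even in the rate at which their risks can be estimated. By the standard of uniform accuracy, Corollary 1 singles out $\lambda=-1/2$ in the power family, and Theorem 4 separates the good and bad choices among many divergences outside it. This does not conflict with the simulations of Ogasawara (2017), which favored larger $\lambda$. Those used three or four categories and excluded samples with empty cells.

Some limits should be noted. The exponent in (3.1) is defined by bounds valid for all large $n$, so the lower bounds beyond $n^{-1/2}$ are asserted along a subsequence. Equation (3.5) is not proved when $\psi$ is not analytic at $1/2$ and $\gamma(\phi)>1/4$. For unbounded divergences, and for nonlinear methods such as maximum likelihood in general log-linear models, Theorem 1 gives unbiasedness under Poisson sampling but no bound on the variance.

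## Appendix

Constants $c$ and $C$ may change from line to line. They never depend on $n$, $K$, $\boldsymbol\pi$ or the smoother. We write $|\mathbf x|=\sum_kx_k$, and $\mathbf e_l$ is the $l$-th unit vector. The classical formulas used for the gamma function and the Laguerre polynomials, and the Abel-Plana formula, can be found in Olver et al. (2010, Chapters 2, 5 and 18).

### A1. Proof of Theorem 1

Fix the counts other than $X_k$, and let $F(y,j)=\ell\{y,m_k(\mathbf X^{k,j})\}\ge0$. Then

$$\sum_xe^{-\mu_k}\frac{\mu_k^x}{x!}S_x[F]=e^{-\mu_k}\sum_{y,j,l}\frac{\mu_k^{y+j}(-\mu_k)^l}{y!\,j!\,l!}F(y,j)=e^{-2\mu_k}\sum_{y,j}\frac{\mu_k^{y+j}}{y!\,j!}F(y,j).$$

The right side is the conditional expectation of $\ell\{X_k^*,m_k(\mathbf X)\}$. Taking absolute values in the middle sum only multiplies it by $e^{2\mu_k}$, so Fubini's theorem applies. Uniqueness follows from the completeness of the Poisson family. Q.E.D.

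### A2. Proofs of Theorem 2 and Corollary 1

The first lemma connects the two sampling schemes.

**Lemma 1.** *(a) Take a bounded divergence and a linear smoother. If $|n'-n|=O(\sqrt n)$, the expectation in Theorem 1 with $\boldsymbol\mu=n'\boldsymbol\pi$ equals $nr_\phi+O(\sqrt n)$.*

*(b) Suppose that a function $F$ of tables satisfies*

$$\sum_lx_l\{F(\mathbf x)-F(\mathbf x-\mathbf e_l)\}^2\le M^2(|\mathbf x|+n)\quad\text{for all }\mathbf x. \tag{A.1}$$

*Let $\bar F$ be its Poisson expectation with $\boldsymbol\mu=n\boldsymbol\pi$. Then $\mathrm E\{F(\mathbf X)-\bar F\}^2\le CM^2n$ under multinomial sampling.*

Proof. (a) The expectations of the linear terms in (2.4) differ by $O(\sqrt n)$. Let $W(N,N')=\mathrm E\sum_kh\{X^*_k,m_k(\mathbf X)\}$ when $\mathbf X^*$ and $\mathbf X$ have sizes $N$ and $N'$. It is nondecreasing in both arguments. By concavity,

$$h(y,m)-h(y-1,m)\le\frac{h(y,m)}y,\qquad h(y,m_k)-h(y,m_k-H_{kl})\le\frac{H_{kl}}{m_k}h(y,m_k).$$

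Also $\sum_lx_lH_{kl}\le m_k$. Deleting a random observation thus shows that $W/N$ is nonincreasing in $N$ and that $W/N'$ is nonincreasing in $N'$. Therefore

$$|W(N,N')-W(n,n)|\le W(n,n)\{(1+|N-n|/n)(1+|N'-n|/n)-1\}.$$

Now use $W(n,n)\le Cn$, and let $N$ and $N'$ be independent Poisson variables with mean $n'$.

(b) By the Efron-Stein inequality (Boucheron, Lugosi & Massart, 2013, Theorem 3.1), the variance of $F(\mathbf X)$ is at most the expectation of the left side of (A.1). Let $F_N$ be the mean of $F$ at sample size $N$. Deleting a random observation and using the Cauchy-Schwarz inequality gives $|F_N-F_{N-1}|\le M(1+\sqrt{n/N})$. Hence $|F_N-F_n|\le3M|N-n|$, and $|\bar F-F_n|\le3M\sqrt n$. Q.E.D.

**Lemma 2.** *Let $g(y,m)=ym/(y+m)$, with $g(0,0)=0$. For all integers $x\ge0$ and all $a,d\ge0$,*

$$|S_x[g(y,aj+d)]-g(x,ax+d)|\le C\min(1,a).$$

Proof. We have $S_x[u^yv^j]=w^x$, where $w=u+v-1$. In particular, $S_x[F(y)]=F(x)$. For $x\le3$ the claim follows from $|g(y,aj+d)-g(y,ax+d)|\le3\min(1,a)$.

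Let $x\ge4$, $u=e^{-s}$ and $v=e^{-as}$. From $g(y,m)=\int_0^\infty yme^{-s(y+m)}ds$,

$$\begin{aligned}S_x[g(y,aj+d)]&=\int_0^\infty e^{-sd}\{ax(x-1)uvw^{x-2}+xud\,w^{x-1}\}\,ds,\\ g(x,ax+d)&=\int_0^\infty e^{-sd}(ax^2+xd)(uv)^x\,ds.\end{aligned} \tag{A.2}$$

First replace $w$ by $w_+=\max(w,0)$, and put $\Lambda=(1+a)x+d$. We have

$$0\le uv-w_+\le(1-u)(1-v)\le as^2,\qquad (uv)^{x-2}e^{-sd}\le e^{-\Lambda s/2}.$$

The two integrands then differ by at most

$$axe^{-\Lambda s/2}\{1+(1+a)xs+ax^2s^2+sd+xs^2d\}\le axe^{-\Lambda s/2}(1+\Lambda s+\Lambda^2s^2).$$

The integral of this bound is at most $Cax/\Lambda\le C\min(1,a)$.

It remains to treat the region $w<0$, where $|w|\le(1-u)(1-v)$. Let $F(u)=xu(1-u)^{x-2}$, so that $F\le2$ and $\int_0^\infty F(e^{-s})ds\le2$. The two terms in the first line of (A.2) contribute at most

$$a\int_0^\infty F(u)F(v)\,ds\le4\min(1,a),\qquad d\int_0^\infty e^{-sd}F(u)\min(1,as)\,ds\le2\min(1,a).$$

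Q.E.D.

For Theorem 2, put $z_k=m_k(\mathbf x)-H_{kk}x_k$, which does not depend on $x_k$, and $V_k=S_{x_k}[h(y,H_{kk}j+z_k)]$. Then

$$T=\sum_k\{\phi'(\infty)x_k+\phi(0)m_k-V_k\}.$$

Lemma 2 with $a=tH_{kk}$ and $d=tz_k$, together with (2.5), gives

$$|V_k-h(x_k,m_k)|\le C. \tag{A.3}$$

For the saturated model this says that $b(x)$ is bounded, so $T$ satisfies (A.1) with $M=C$.

Now assume (2.6). Then $\int te^{-t\xi}\omega(dt)\le h(1,\xi)/\xi\le A\xi^{-1/2}$ for $\xi>0$. Also $\partial g/\partial m=\int_0^\infty y^2se^{-s(y+m)}ds$ and $|w|\le\bar w=\max(u,1-u)$. With $x=x_k$, it follows that

$$\Big|\frac{\partial V_k}{\partial z_k}\Big|\le\frac A{\sqrt{z_k}}\int_0^\infty\sqrt s\,\{x(x-1)u^2\bar w^{x-2}+xu\bar w^{x-1}\}\,ds\le3A\sqrt{\frac{x_k}{z_k}}. \tag{A.4}$$

For the last step, the braces equal $x^2e^{-xs}$ when $\bar w=u$. When $\bar w=1-u$, they are the sum of the densities of the two largest of $x$ standard exponential variables, each of which has mean at most $x$.

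Delete an observation from category $l$. Since $m_l-H_{ll}\ge(1-1/x_l)m_l$, the term $h(x_l,m_l)$ decreases by at most $h(x_l,m_l)/x_l\le A\sqrt{m_l/x_l}$. Use (A.3) for category $l$, and integrate (A.4) over $[z_k-H_{kl},z_k]$ for the others. Omitting terms with $H_{kl}=0$, we obtain

$$|T(\mathbf x)-T(\mathbf x-\mathbf e_l)|\le C\Big(1+\sqrt{m_l/x_l}+\sum_{k\ne l}H_{kl}\sqrt{x_k/z_k}\Big).$$

The square of the last sum is at most $\sum_{k\ne l}H_{kl}x_k/z_k$, and $\sum_{l\ne k}x_lH_{kl}\le z_k$. Hence (A.1) holds with $M=C$. In both cases, Theorem 1 and Lemma 1 give (2.7). Zero probabilities are covered by continuity. Q.E.D.

For Corollary 1, the case $\lambda=-1/2$ is Theorem 2. For $\lambda\notin(-1,0)$ the risk of the saturated model is infinite. For the remaining $\lambda$, take $K=2$ and $\mathbf m(\mathbf x)=(x_2,x_1)'$. The expectation of $\sum_kh(X_k^*,m_k)$ is 0 when $\pi_1=0$. When $\pi_1=1/n$, the event $X_1=X_1^*=1$ shows that it is at least $c(n^{-\lambda}+n^{1+\lambda})$, which is of larger order than $\sqrt n$. The table $(0,n)$ has probability at least $1/4$ in both cases for $n\ge2$. Hence no estimator has error $O(n^{-1/2})$ in both. Q.E.D.

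### A3. Proof of the upper bounds in Theorem 3

Let $f(\mu)=\mathrm E\ell(Y,Y')$, where $Y$ and $Y'$ are independent Poisson variables with mean $\mu$. Conditioning on $Y+Y'$ gives

$$f(\mu)=e^{-2\mu}\sum_Na_N\frac{(2\mu)^N}{N!},\qquad f'(\mu)=2e^{-2\mu}\sum_N(a_{N+1}-a_N)\frac{(2\mu)^N}{N!}. \tag{A.5}$$

By Lemma 1(a), $nr_\phi=\sum_kf(n\pi_k)+O(\sqrt n)$.

**Lemma 3.** *Let $1/4\le\gamma<1/2$. Suppose that a complex measure $\nu$ on $\Omega_\gamma$, with total variation $\|\nu\|$, satisfies $|a_{N+1}-a_N-\int s^Nd\nu|\le\varepsilon$ for all $N\ge0$. Then, for $n\ge e^8$,*

$$\mathcal E_n\le C_\gamma(\|\nu\|n^{-\gamma}+\varepsilon+n^{-1/2}).$$

Proof. For $s\in\Omega_\gamma$ and $z=2-2s$, we construct a sequence $e_s(x)$ with

$$\sup_x|e_s(x)|\le C_\gamma n^{1/2-\gamma},\qquad \sup_\mu|\mathrm Ee_s(Y)-e^{-z\mu}|\le Cn^{-\gamma}. \tag{A.6}$$

If $|1-z|\le1$, take $e_s(x)=(1-z)^x$. Otherwise $w_0=1/z$ has $\gamma\le\operatorname{Re}w_0<1/2$, and we use a formula of Carleman's type (see Aizenberg, 1993). With $\delta=1/\ln n$, put

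$$e_s(x)=\frac1{2\pi i}\int_{\operatorname{Re}w=1/2+\delta}\Big(1-\frac1w\Big)^x\,\frac{n^{w-w_0}e^{(w-w_0)^2}}{w-w_0}\,dw.$$

On this line $|1-1/w|\le1$. Thus $|e_s(x)|\le Cn^d/(d+\delta)$ with $d=1/2-\operatorname{Re}w_0\in(0,1/2-\gamma]$, which gives the first bound. Taking the expectation replaces $(1-1/w)^x$ by $e^{-\mu/w}$, whose modulus is at most 1 for $\operatorname{Re}w>0$. Moving the line to $\operatorname{Re}w=\delta$ produces the residue $e^{-z\mu}$ and an integral bounded by $Cn^{-\operatorname{Re}w_0}$. This proves (A.6).

Let $\tilde b(x)=2\sum_{j=0}^{x-1}\operatorname{Re}\int e_s(j)\,d\nu(s)$. The derivative of $\mathrm E\tilde b(Y)$ in $\mu$ is $\mathrm E\{\tilde b(Y+1)-\tilde b(Y)\}$. Hence (A.5) and (A.6) give

$$|\mathrm E\tilde b(Y)-f(\mu)|\le C\mu(\|\nu\|n^{-\gamma}+\varepsilon).$$

The statistic $\sum_k\tilde b(x_k)$ satisfies (A.1) with $M=C_\gamma\|\nu\|n^{1/2-\gamma}$. By Lemma 1(b), $\hat r=n^{-1}\sum_k\tilde b(X_k)$ has the stated error. Q.E.D.

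To obtain the upper bound in (3.4), we show that

$$|a_{N+1}-a_N|\le C(N+1)^{-1/2}. \tag{A.7}$$

The function $\psi$ is convex, symmetric about $1/2$ and zero there. Hence

$$a_N=2\int_{[1/2,1)}\mathrm E(Z_{N,u})_+\,\xi(du),\qquad Z_{N,u}=N(U_N-u),$$

for a measure $\xi\ge0$ with $\int(1-u)\xi(du)=\psi(1)<\infty$. For $u\ge3/4$, Hoeffding's inequality gives $\mathrm E(Z_{N,u})_+\le N(1-u)e^{-N/8}$. For $u<3/4$, one more toss changes $\mathrm E(Z_{N,u})_+$ by at most

$$(u-\tfrac12)\Pr(Z_{N,u}>1)+\Pr(|Z_{N,u}|\le1)\le(u-\tfrac12)e^{-2N(u-1/2)^2}+CN^{-1/2}\le CN^{-1/2}.$$

This proves (A.7). On the circle $s=e^{iv}$, take $d\nu=(2\pi)^{-1}\sum_{N\le n}(a_{N+1}-a_N)e^{-iNv}dv$. Parseval's identity gives $\|\nu\|\le C\sqrt{\ln n}$, and Lemma 3 applies with $\gamma=1/4$ and $\varepsilon=Cn^{-1/2}$.

**Lemma 4.** *If $\psi$ is analytic at $1/2$, then $a_N=\int_{[0,1]}s^Nd\nu_0+O(\vartheta^N)$ for a finite complex measure $\nu_0$ and some $\vartheta\in(0,1)$.*

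Proof. Choose $\eta>0$ such that $\psi(1/2+z)$ is holomorphic near the disc $|z|\le\eta$. For $|z|=\eta$, the equation $\sigma=u-\ln\cosh\{u/(2z)\}$ has a solution $u(\sigma,z)=\sigma+O(\sigma^2)$ that is holomorphic near $\sigma=0$, uniformly in $z$. For small $\varepsilon>0$ put

$$\psi_N(\tau)=\frac1{2\pi i}\oint_{|z|=\eta}\psi(\tfrac12+z)\Big[N\int_0^\varepsilon e^{-Nu(1-\tau/z)}\frac{\partial u}{\partial\sigma}\,d\sigma\Big]\frac{dz}z.$$

The bracket equals $\{1-e^{-Nu(\varepsilon,z)(1-\tau/z)}\}/(1-\tau/z)$. For $|\tau|\le\eta/2$, Cauchy's formula therefore gives $\psi_N(\tau)=\psi(1/2+\tau)+O(e^{-\varepsilon N/4})$.

For all $|\tau|\le1/2$ we have $|\psi_N(\tau)|\le CNe^{\varepsilon N(2+1/\eta)}$, while $\Pr(|U_N-1/2|>\eta/2)\le2e^{-N\eta^2/2}$. So, for small $\varepsilon$, $\mathrm E\psi(U_N)$ and $\mathrm E\psi_N(U_N-1/2)$ differ by an exponentially small amount.

Since $\mathrm Ee^{Nu(U_N-1/2)/z}=\cosh^N\{u/(2z)\}$, the latter expectation is $N\int_0^\varepsilon e^{-N\sigma}k(\sigma)d\sigma$, where $k$ is analytic and $k(0)=\psi(1/2)=0$. Two integrations by parts give

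$$a_N=k'(0)+\int_0^\varepsilon e^{-N\sigma}k''(\sigma)\,d\sigma+O(\vartheta^N).$$

Q.E.D.

Suppose that $\psi$ is analytic at $1/2$ and that $1/4\le\gamma<\gamma(\phi)$. By Lemma 4, $G_1(s)=G(s)-\int(s-t)^{-1}d\nu_0(t)$ continues to $|s|>\vartheta$. It also continues to the exterior of $\Omega_{\gamma(\phi)}$. The two continuations agree, because the intersection of these regions is connected.

The circle $\partial\Omega_\gamma$ meets $\Omega_{\gamma(\phi)}$ only at $s=1$. So $G_1$ is holomorphic on and outside this circle, and

$$a_N=\int s^Nd\nu_0+\frac1{2\pi i}\oint_{\partial\Omega_\gamma}s^NG_1(s)\,ds.$$

After these measures are multiplied by $s-1$, Lemma 3 applies with $\varepsilon=0$ and gives $\mathcal E_n=O(n^{-\gamma})$. Together with the upper bound in (3.4), this proves $\alpha(\phi)\ge\gamma(\phi)$. Q.E.D.

### A4. Proofs of the lower bounds in Theorem 3 and of Corollary 2

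*The bound $cn^{-1/2}$.* Give one category probability $p$, and spread the remainder uniformly over the others. Since $\ell(y,m)\le C|y-m|$, letting $K\to\infty$ gives

$$r_\phi\to(1-p)\{\phi(0)+\phi'(\infty)\}+O(n^{-1/2}).$$

For a large constant $B$, the choices $p=1/2$ and $p=1/2+B/\sqrt n$ give risks at least $n^{-1/2}$ apart. The Kullback-Leibler divergence between the two sampling distributions is at most $4B^2$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives $\mathcal E_n\ge cn^{-1/2}$.

It remains to show that $\alpha(\phi)\le\gamma$ whenever $\gamma(\phi)<\gamma<1/2$. Fix such a $\gamma$.

*Step 1: large Laguerre coefficients.* The Laguerre polynomials satisfy $|L_j(x)|\le e^{x/2}$ for $x\ge0$, and $\sum_jL_j(x)\zeta^j=(1-\zeta)^{-1}e^{-x\zeta/(1-\zeta)}$. For $0<\beta<1$ put

$$\kappa_j=\int_0^\infty f(\mu)\,\beta e^{-\beta\mu}L_j(\beta\mu)\,d\mu.$$

By (A.5), the Laplace transform of $f$ at $p$ is $G(1+p/2)/2$. Hence, for $|1+\beta w|<1$,

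$$\sum_j\kappa_j(1+\beta w)^j=(s-1)G(s),\qquad w=(2-2s)^{-1}.$$

Suppose that $\limsup|\kappa_j|^{1/j}\le(1+\beta)^{-\gamma}$ for every $\beta$. The right side would then continue to each disc $|1+\beta w|<(1+\beta)^\gamma$. These discs all contain $w=0$, so the continuations agree. As $\beta\to0$ they cover the half-plane $\operatorname{Re}w<\gamma$, which corresponds to the exterior of $\Omega_\gamma$. This contradicts $\gamma>\gamma(\phi)$. We can therefore fix $\beta$ such that

$$|\kappa_j|\ge(1+\beta)^{-\gamma j}\quad\text{for infinitely many }j. \tag{A.8}$$

*Step 2: two close mixtures.* For $j\ge2$, consider

$$p_\pm(\mu)=\tfrac\beta2e^{-\beta\mu/2}\{1\pm e^{-\beta\mu/2}L_j(\beta\mu)\}.$$

We have $\int_0^\infty\beta e^{-\beta\mu}L_j(\beta\mu)e^{-z\mu}d\mu=\beta z^j/(z+\beta)^{j+1}$. So $p_\pm$ are probability densities with mean $2/\beta$, and their variances are bounded in $j$. The corresponding Poisson mixtures are $P_\pm=P_0\pm Q/2$, where

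$$P_0(x)=\frac{\beta/2}{(1+\beta/2)^{x+1}},\qquad\sum_xQ(x)u^x=\frac{\beta(1-u)^j}{(1+\beta-u)^{j+1}}.$$

On the circle $|u|^2=1+\beta$ we have $|1+\beta-u|^2=(1+\beta)|1-u|^2$. Parseval's identity gives $\sum_xQ(x)^2(1+\beta)^x=\beta(1+\beta)^{-j-1}$. Consequently,

$$\chi^2(P_\pm,P_0)=\tfrac14\sum_xQ(x)^2/P_0(x)\le\tfrac12(1+\beta)^{-j}. \tag{A.9}$$

*Step 3: two random tables.* For $j$ as in (A.8), let $n=\lfloor(1+\beta)^j/100\rfloor$. Fix $\varepsilon\in(0,1)$ and a large constant $B$. Take $K_1=\lfloor\varepsilon\beta n/2\rfloor$ categories whose means are drawn independently, either all from $p_+$ or all from $p_-$. Add $K_2=\lceil(1-\varepsilon)n+B\sqrt n\rceil$ categories with mean 1. Observe Poisson counts with these means, and put $\boldsymbol\pi=\boldsymbol\mu/|\boldsymbol\mu|$.

By (A.9), the two distributions of the data are within total variation distance $(e^{1/200}-1)^{1/2}<0.08$.

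For large $B$, the total count is at least $n$ with probability at least 0.95. A random subsample of size $n$ is then multinomial with probabilities $\boldsymbol\pi$. We have $f(\mu)\le C\mu$. By Chebyshev's inequality and Lemma 1(a), with probability at least 0.95,

$$nr_\phi=M_n\pm K_1\kappa_j/2+O(\sqrt n),\qquad M_n=K_1\int f\,\frac{p_++p_-}2\,d\mu+K_2f(1). \tag{A.10}$$

Here $K_1|\kappa_j|\ge cn^{1-\gamma}$, which is of larger order than $\sqrt n$. If $\mathcal E_n=o(n^{-\gamma})$, comparing $n\hat r$ with $M_n$ would identify the sign with error probability at most $0.1+o(1)$ in each case. This contradicts the bound 0.08. Hence $\alpha(\phi)\le\gamma$, and Theorem 3 is proved. Q.E.D.

For Corollary 2, add a category of probability zero to the tables of Step 3. For $0\le v\le1$, let $\boldsymbol\sigma_v$ give this category probability $v$ and distribute the remainder in proportion to the prior means of the $\mu_k$. Let $M'_n(v)$ be the expectation of $\sum_k\ell(X_k^*,n\sigma_{vk})$ when the first $K_1$ counts have distribution $P_0$ and the next $K_2$ are Poisson with mean 1.

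By (A.9) and the Cauchy-Schwarz inequality, replacing $P_0$ by $P_\pm$ changes this expectation by $O(\sqrt n)$. As in (A.10), $n$ times the risk of $\boldsymbol\sigma_v$ is therefore $M'_n(v)+O(\sqrt n)$ with probability at least 0.95, under either sign.

For Poisson variables with mean 1, Jensen's inequality gives $\mathrm E\ell(Y,1)<f(1)$. The inequality is strict because $\ell(1,1)=0<\mathrm E\ell(1,Y')$. Hence $M'_n(0)<M_n$ for small $\varepsilon$ and large $n$. On the other hand, $\mathrm Eh(Y,Y')>0$ gives

$$\limsup M_n/n<\phi(0)+\phi'(\infty)=\lim M'_n(1)/n.$$

By continuity, choose $v$ with $M'_n(v)=M_n$. With probability at least 0.9, the sign in (A.10) then decides which model is better, by a margin of at least $cn^{-\gamma}$. A rule with worst-case regret $o(n^{-\gamma})$ would identify the sign with error probability at most $0.15+o(1)$, which is impossible.

Finally, under (2.6), the unbiased statistic $\sum_k\ell(X_k,n\sigma_k)$ satisfies (A.1) with $M=C$. Comparing it with $n\hat r$ for a nearly minimax $\hat r$ gives regret $O(\mathcal E_n+n^{-1/2})=O(\mathcal E_n)$. Q.E.D.

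### A5. Proof of Theorem 4

In (a), $\psi$ is analytic at $1/2$. In (b) the same holds by Schwarz reflection if $y_0>0$, while for $y_0=0$ the claimed value is $1/4$. By Theorem 3, it suffices in all cases to compute $\gamma(\phi)$. We need a continuation lemma of a classical type (Lindelöf, 1905).

**Lemma 5.** *Let $q$ be holomorphic and of polynomial growth on a closed sector $|\arg(N-1)|\le\pi/2+\delta$, $\delta>0$. Then $\sum_{N\ge1}q(N)\zeta^N$ continues to the complement of $[1,\infty)$. It is singular at $\zeta=1$ unless $q\equiv0$.*

Proof. By the Abel-Plana formula, $\sum_{N\ge0}q(1+N)e^{-Nu}$ differs from $Q(u)=\int_0^\infty q(1+x)e^{-xu}dx$ by a function holomorphic on $|\operatorname{Im}u|<2\pi$. Rotating the path continues $Q$ to $|\arg u|<\pi+\delta$. It also shows that $Q(u)\to0$ as $|u|\to\infty$, uniformly on $|\arg u|\le\pi$. The first claim follows from the periodicity of the sum in $u$.

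Suppose that the sum is not singular at $\zeta=1$. Then $Q$ is holomorphic near 0, and its two continuations across the negative axis agree. Thus $Q$ is entire, and it vanishes by Liouville's theorem. Hence $q\equiv0$. Q.E.D.

The *transform* of a sequence $(c_N)$ is $\sum c_Ns^{-N-1}$. Call the sequence *negligible* if its transform continues to the exterior of $\Omega_{1/2}$. Negligible sequences form a linear space that is closed under conjugation, multiplication by $N$, and changes in finitely many terms. It contains $\int s^{N-1}d\nu$ for every finite complex measure $\nu$ on $\Omega_{1/2}$. Such sequences do not affect $\gamma(\phi)$.

Put $s(v,t)=e^{ivt}(1+e^{-iv})/2=e^{iv(t-1/2)}\cos(v/2)$, so that

$$\mathrm Ee^{iNv(t-U_N)}=s(v,t)^N. \tag{A.11}$$

Note that $\Omega_{1/2}=\{re^{i\theta}:0\le r\le\cos\theta\}$. Hence, for $\operatorname{Im}t\ge0$,

$$s(v,t)\in\Omega_{1/2}\quad\text{if }0\le v\le\pi\text{ and }0\le\operatorname{Re}t\le1,\quad\text{or if }v\ge0\text{ and }\operatorname{Re}t\in\{0,1\}. \tag{A.12}$$

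*Regular functions.* Let $\chi$ be regular on $0\le\operatorname{Re}t\le1$ and real on $[0,1]$. We show that $\mathrm E\chi(U_N)$ is negligible. An affine function gives a constant sequence, so assume $\chi(0)=\chi(1)=0$. Fourier inversion and (A.11) give

$$\mathrm E\chi(U_N)=\frac N\pi\operatorname{Re}\int_0^\infty\!\!\int_0^1\chi(t)s(v,t)^N\,dt\,dv. \tag{A.13}$$

For $v>\pi$, deform $[0,1]$ into the upward half-lines from 0 and 1. By regularity,

$$\int_\pi^\infty\!\!\int_0^\infty|\chi(iy)|e^{-vy}\,dy\,dv=\int_0^\infty|\chi(iy)|e^{-\pi y}\frac{dy}y<\infty,$$

and likewise at 1. This shows that the Fourier transform of $\chi$ is integrable, which justifies (A.13). With (A.12), it also shows that the double integral has the form $\int s^{N-1}d\nu$ on $\Omega_{1/2}$, as required.

*Part (b).* Apply (A.13) to $\chi=\psi-\psi(1)$, extended to the left half of the strip by $\chi(t)=\overline{\chi(1-\bar t)}$. For $v>\pi$, deform the two halves of $[0,1]$ separately. The only new term comes from the jump $2iJ(y)$ across $\operatorname{Re}t=1/2$, and it is integrable by the same bound. Up to a negligible sequence, $a_N$ therefore equals

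$$c_N=-\frac{2N^2}\pi\int_{y_0}^\infty J(y)I_N(y)\,dy,$$

where

$$I_N(y)=\int_\pi^\infty\cos^N(v/2)e^{-Nvy}dv=\frac{(-1)^N}{1-(-1)^Ne^{-2\pi Ny}}\int_\pi^{3\pi}|\cos(v/2)|^Ne^{-Nvy}dv.$$

Let $\rho(y)=\max_{\pi\le v\le3\pi}|\cos(v/2)|e^{-vy}$, which is continuous and strictly decreasing. The integral of $JI_N$ over $[y_0,\infty)$ is $O\{\rho(y_0)^N\}$, and that over $[y_1,\infty)$ is $O\{\rho(y_1)^N\}$. On $(y_0,y_1)$ the integrand has one sign, so its integral there has modulus at least $\rho(y')^{N+o(N)}$ for every $y'\in(y_0,y_1)$.

It follows that $|c_N|^{1/N}\to\rho_0=\rho(y_0)$ and that $(-1)^Nc_N$ eventually has constant sign. The transform of $(c_N)$ is holomorphic for $|s|>\rho_0$, and it is singular at $-\rho_0$ by Pringsheim's theorem.

For $\gamma=1/(2+2\rho_0)$, the disc $\Omega_\gamma$ contains $\{|s|\le\rho_0\}$. For larger $\gamma$ it excludes $-\rho_0$. Hence $\gamma(\phi)=1/(2+2\rho_0)$. The maximum defining $\rho_0$ is attained at $v=2\pi-2\theta$, which gives (3.7).

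*Part (a).* Write $\psi$ as the sum of the principal parts at its poles in the closed strip and a regular function. This decomposition is unique, so both summands are real on $[0,1]$ and symmetric under $t\mapsto1-t$. The regular summand gives a negligible sequence. The poles are not real, and $t_0$ and $1-t_0$ contribute equally, so only those with $\operatorname{Im}t_0>0$ need be considered.

By (A.11), $\mathrm E(t-U_N)^{-1}=-iN\int_0^\infty s(v,t)^Ndv$ for $\operatorname{Im}t>0$. The pair $t_0,1-t_0$ therefore contributes

$$N^2\mathcal D_{t_0}\int_0^\infty s(v,t)^Ndv$$

to $a_N$. Here $\mathcal D_{t_0}$ is a nonzero differential operator in $t$ with constant coefficients, followed by evaluation at $t_0$. Differentiation only introduces powers of $iNv$. By (A.12), the range $v\le\pi$ is negligible, and so is the whole integral when $\operatorname{Re}t_0\in\{0,1\}$. This settles the case in which $\mathcal P$ is empty.

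For $t$ near a point of $\mathcal P$, use $s(v+2\pi j,t)=e^{2\pi ijt}s(v,t)$ and Cauchy's beta integral to obtain

$$\int_{(2j-1)\pi}^{(2j+1)\pi}s(v,t)^Ndv=2\pi\,s_j(t)^Ng(N,t), \tag{A.14}$$

where

$$s_j(t)=\tfrac12e^{M_j(t)},\qquad M_j(t)=2\pi ijt-t\ln t-(1-t)\ln(1-t),$$

$$g(N,t)=\frac{\Gamma(N+1)\,t^{Nt}(1-t)^{N(1-t)}}{\Gamma(Nt+1)\,\Gamma(N-Nt+1)}.$$

Both $|\arg t|$ and $|\arg(1-t)|$ are less than $\pi/2$. Stirling's formula thus gives $g(N,t)\sim\{2\pi Nt(1-t)\}^{-1/2}$ on a sector as in Lemma 5, locally uniformly in $t$. In particular, (A.14) implies $|s_j(t)|<1$ for $j\ge1$.

The $j$-th interval contributes $2\pi N^2s_j(t_0)^Nq_{t_0,j}(N)$ to $a_N$, where

$$q_{t_0,j}(N)=\mathcal D_{t_0}\big[e^{N\{M_j(t)-M_j(t_0)\}}g(N,t)\big].$$

This function is holomorphic off the negative real axis and has polynomial growth on the sector. By Lemma 5, the transform of the contribution is holomorphic off the segment $[0,s_j(t_0)]$. For any $\varepsilon>0$, the intervals with sufficiently large $j$ together contribute $O(\varepsilon^N)$.

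Since $0<\operatorname{Re}t_0<1$, the directions of the $s_j(t_0)$ are either dense or equally spaced and at least two in number. So some $s_j(t_0)$ has nonpositive real part and lies outside $\Omega_{1/2}$. Also $s_j(t_0)\to0$. The minimum $\gamma^*$ in (3.6) is therefore attained, at $s^*=s_j(t_0)$ say, and $1/4<\gamma^*<1/2$.

The disc $\Omega_{\gamma^*}$ has 0 in its interior and contains all the segments, so $\gamma(\phi)\ge\gamma^*$. The point $s^*\ne1$ lies on its boundary and belongs only to the segments that end there. To finish, we show that $G$ is singular at $s^*$. By Lemma 5, it suffices to show that

$$q=\sum_{(t_0,j):\,s_j(t_0)=s^*}q_{t_0,j}$$

is not identically zero. Each pole occurs at most once in this sum, because $|s_j(t_0)|$ is strictly decreasing in $j$.

Let $N\to\infty$ along the ray $\arg N=\pi-\eta$, where $0<\eta<\min_{\mathcal P}\arg t_0$. Then $\arg N+\arg t\in(\pi,3\pi/2)$ and $\arg N+\arg(1-t)\in(0,\pi)$. Apply the reflection formula to $\Gamma(Nt+1)$ and then Stirling's formula. Locally uniformly in $t$,

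$$g(N,t)=-e^{2\pi iNt}\{2\pi Nt(1-t)\}^{-1/2}\{1+o(1)\},$$

with the square root continued from $N>0$. If $\mathcal D_{t_0}$ has order $k$, it follows that

$$q_{t_0,j}(N)\sim c_{t_0}\,M_{j+1}'(t_0)^k\,N^{k-1/2}e^{2\pi iNt_0},\qquad c_{t_0}\ne0.$$

Here $M'_{j+1}(t_0)=2\pi i(j+1)+\ln(1-t_0)-\ln t_0$ is nonzero, since the last two terms together have imaginary part less than $\pi$ in modulus. For all but finitely many $\eta$, distinct poles give distinct exponential rates along the ray. One term of $q$ then dominates, so $q\not\equiv0$. Hence $\gamma(\phi)=\gamma^*$. Q.E.D.
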